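# Sharp Thresholds for Positive Interpolation with Infinitely Many Spline Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider best approximation in $L_2(\mathbf R)$ from the nonnegative functions whose integrals $d_j$ against all cardinal B-splines of a fixed order $r\ge3$ are prescribed. Suppose the data are admissible, positive, and summable at neither end. Then the conical hull intersection property holds, and a feasible function is the best approximation to $x$ exactly when it is the positive part of $x$ plus a spline. Each conclusion can fail for data that dominate any given nonincreasing summable sequence. For arbitrary admissible data, a feasible function of this form is optimal if the spline coefficients are bounded by $\Lambda_{|j|}$, where $\Lambda_j$ is nondecreasing and $\sum\Lambda_j^{-1/2}=\infty$. This condition is also sharp.

## 1. Introduction

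Many problems of shape-preserving interpolation reduce to finding a nonnegative function with prescribed B-spline moments. Let $M$ be the centered cardinal B-spline of order $r$, with knots in $\mathbf Z+r/2$, and let $M_j=M(\cdot-j)$. A *spline* is any sum $\sum\lambda_jM_j$, with no restriction on the coefficients. Put $Ay=(\langle y,M_j\rangle)_{j\in\mathbf Z}$ and

$$C=\{y\in L_2(\mathbf R)\mid y\ge0\},\qquad V=\{y\in L_2(\mathbf R)\mid Ay=d\},\qquad K=C\cap V.$$

The data $d$ are *admissible* if $K\neq\varnothing$. The problem is to recognize the best approximation $P_K(x)$ to a given $x\in L_2(\mathbf R)$.

For finitely many constraints the answer is known. Chui, Deutsch, and Ward [2], extending [6], showed that $\{C,V\}$ then has the conical hull intersection property (CHIP):

$$\overline{\operatorname{con}}(K-k)=\overline{\operatorname{con}}(C-k)\cap(V-k)\qquad(k\in K).$$

They deduced that, for positive data, $P_K(x)=(x+s)_+$, where $s$ is *any* combination of the constraint functions satisfying

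$$(x+s)_+\in K.\tag{1.1}$$

Section 5 of [2] begins the study of infinitely many constraints. It treats piecewise linear B-splines with $d_j\approx1/(1+|j|)$.

The later theory does not settle this infinite problem. The results of [9] concern intersections with finitely many hyperplanes and half-spaces. Interior point conditions fail, since $AC$ has empty interior in $l_2$. The strong CHIP of [5] is equivalent to the existence of multipliers in $l_2$, but gives no test in terms of $d$.

Here we determine, for every $r\ge3$, how fast the data may decay and how fast the multipliers may grow before the finite theory breaks down.

* If $d$ is admissible and positive, and $\sum_{j>0}d_j=\sum_{j<0}d_j=\infty$, then CHIP holds and (1.1) characterizes $P_K(x)$ (Theorem 4.2).
* For any admissible data, (1.1) implies optimality if $|\lambda_j|\le\Lambda_{|j|}$, where $\Lambda_j$ is nondecreasing and $\sum\Lambda_j^{-1/2}=\infty$ (Theorem 4.1).
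* Let $\varepsilon_j>0$ be nonincreasing and summable. There is a nonoptimal solution of (1.1) with $x=0$, $d_j\gtrsim\varepsilon_{|j|}$, and $\lambda_j=O(\varepsilon_{|j|}^{-2})$. There are also data $d_j\gtrsim\varepsilon_{|j|}$ for which CHIP fails (Theorems 5.1 and 5.2).

Thus, for $r\ge3$ and $\alpha>1/2$, all admissible data $d_j\approx(1+|j|)^{-\alpha}$ have CHIP if and only if $\alpha\le1$. The rate chosen in [2] is the endpoint. Likewise, multipliers of size $j^2\log^2|j|$ always certify optimality, while those of size $j^2\log^{2+\delta}|j|$, $\delta>0$, need not. We know of no earlier result on either threshold.

Several ideas are borrowed. The growth criterion has the form of Täcklind's theorem for the heat equation [10]. Our zero counts are of the Budan–Fourier type used for splines in [1]. Sign changes as a discrete Lyapunov function are familiar from dynamics; see [8]. The nonlocal behavior of quadratic B-spline constraints on finite sets was exhibited in [3] by means of chains of tangent parabolas. Our examples also rest on a chain of double zeros.

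Section 2 reduces the problem to a boundary term at infinity, and Section 3 estimates that term. The characterization theorems are in Section 4 and the examples in Section 5. Section 6 contains some remarks.

Throughout, $r\ge3$ and $n=r-1$. We write $f_\pm=\max(\pm f,0)$, $\mathcal N(A)$ for the null space of $A$, and $S^0$ for the dual cone $\{g\mid\langle g,y\rangle\le0\text{ for }y\in S\}$. The relation $f\lesssim g$ means $f\le cg$ with a constant $c$ independent of the running variables, and $f\approx g$ means $f\lesssim g\lesssim f$. Standard facts on B-splines can be found in [4] and [7]. In particular, $\sum M_j=1$, and the $r$ B-splines that do not vanish on a knot interval form a basis there for the polynomials of degree at most $n$.

## 2. The Flux

For $k\in K$, let

$$\mathcal T_k=\{h\in\mathcal N(A)\mid h\ge0\text{ a.e. on }\{k=0\}\}\supset K-k.$$

A function $h\in L_2$ that is nonnegative on $\{k=0\}$ is the limit of $\max(h,-mk)$ as $m\to\infty$. Hence $\mathcal T_k=\overline{\operatorname{con}}(C-k)\cap(V-k)$. By the bipolar theorem, CHIP is equivalent to

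$$\langle g,h\rangle\le0\qquad\text{for all }k\in K,\ g\in(K-k)^0,\ h\in\mathcal T_k.\tag{2.1}$$

Recall also that $k=P_K(x)$ if and only if $x-k\in(K-k)^0$.

The existence of multipliers follows from the finite section method of [2, Section 5].

**Proposition 2.1.** *If $d$ is admissible and all $d_j>0$, then for every $x\in L_2$ there is a spline $s$ with $P_K(x)=(x+s)_+$.*

**Proof.** Let $k=P_K(x)$, and let $K_m$ be defined using only the constraints with $|j|\le m$. For each $j$, some knot interval $I\subset\operatorname{supp}M_j$ contains a set $E$ of positive measure on which $k$ is bounded away from zero. Thus the B-splines are linearly independent over $\{k>0\}$. Under this independence, [2, Theorem 4.2] gives $k_m:=P_{K_m}(x)=(x+s_m)_+$ with $s_m\in\operatorname{span}\{M_j\mid|j|\le m\}$.

The closed convex sets $K_m$ decrease to $K$, so $k_m\to k$ in norm. For large $m$ we therefore have $s_m=k_m-x$ on a subset of $E$ of at least half its measure. The polynomials $s_m|_I$ are then bounded, and so are the $j$th coefficients of the $s_m$. A diagonal subsequence converges locally uniformly to the required spline. ∎

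The converse is the difficult part, because a spline outside $L_2$ need not be orthogonal to $\mathcal N(A)$.

Let $h\in\mathcal N(A)$. An $r$-fold integral of $h$ has vanishing $r$th differences on the knots. After subtracting a polynomial, we obtain a function $\varphi$ that vanishes at every knot and satisfies $\varphi^{(r)}=h$. Let $Q_t$ be its Taylor polynomial of degree $n$ at $t$. For polynomials $p,Q$ of degree at most $n$, the expression

$$[p,Q]=\sum_{i=0}^n(-1)^ip^{(i)}(t)Q^{(n-i)}(t)$$

does not depend on $t$.

**Definition.** The *flux* of a spline $s$ and of $h\in\mathcal N(A)$ is $B(t)=[p,Q_t]$, where $p$ is the polynomial piece of $s$ at $t$.

**Lemma 2.1.** *The flux is locally absolutely continuous, and $B'=sh$. If $t$ lies in a knot interval $I$, and $W\supset I$ is an interval of bounded length containing $r$ knots, then*

$$|B(t)|\lesssim\max_I|s|\cdot\max_{i\le n}|\varphi^{(i)}(t)|\lesssim\max_I|s|\cdot\|h\|_{L_2(W)}.\tag{2.2}$$

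**Proof.** Between knots, $B=\sum(-1)^is^{(i)}\varphi^{(n-i)}$, and the derivative telescopes. At a knot only $s^{(n)}$ jumps, and its factor $\varphi$ vanishes. The second inequality in (2.2) holds because $\varphi$ has $r$ zeros in $W$. ∎

Reflecting $s$ and $h$ about the origin replaces $B(t)$ by $-B(-t)$.

## 3. Sign Changes

In this section we translate so that the knots are the integers. We write $I_j=[j,j+1]$ and $\sigma_j=\max_{I_j}|s|$.

For a real vector, let $S^-$ be the number of sign changes after deleting zeros. Let $S^+$ be the largest number obtainable by assigning signs to the zeros. For a nonzero polynomial $F$ of degree at most $n$, put

$$v^\pm(F,t)=S^\pm(F(t),\dots,F^{(n)}(t)).$$

These are step functions of $t$. If $F$ has a zero of multiplicity $m\ge0$ at $z$, Taylor's formula gives

$$v^-(F,z+)=v^-(F,z)\le n-m,\qquad v^-(F,z-)\ge v^-(F,z)+m.\tag{3.1}$$

Moreover $v^+(F,t)=n-v^-(F(-\,\cdot),-t)$. Thus both functions are nonincreasing, $v^-$ is right continuous, and $v^+$ is left continuous.

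**Lemma 3.1.** *Let $F_1,F_2$ be nonzero polynomials of degree at most $n$, with multiplicities $m_1,m_2$ at $z$. Let $m=\min(m_1,m_2)$ and $0\le N\le n+1$. Suppose that $\alpha F_1-\beta F_2$ vanishes to order at least $n+1-N$ at $z$, where $\alpha,\beta\ge0$ are not both zero. Put $\Delta=v(F_2,z+)-v(F_1,z-)$, where $v$ is $v^-$ or $v^+$. Then:*

1. *if $\alpha\beta>0$, then $\Delta\le N-m$;*
2. *if $\max(m_1,m_2)\ge n+1-N$, then $\Delta\le N-1-m$;*
3. *always $\Delta\le N$, and $\Delta\le N-1$ if $N=n+1$ or $\beta F_2(z)=0$.*

**Proof.** By reflection it suffices to treat $v^-$. In (1), the two vectors of derivatives at $z$ have the same signs except in their last $N$ entries. So $v^-(F_2,z)\le v^-(F_1,z)+N$, and (3.1) applies. For (2), (3.1) gives $\Delta\le n-m_1-m_2$.

If $\alpha\beta=0$ or $N=n+1$, then (2) implies (3). Otherwise (1) applies, and $\alpha F_1(z)=\beta F_2(z)$, so that $\beta F_2(z)=0$ forces $m\ge1$. ∎

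The next lemma compares a spline with a polynomial near a knot, even when its two pieces have very different sizes.

**Lemma 3.2.** *Let polynomials $p_\nu$ of degree at most $n$ converge to a nonzero polynomial with multiplicity $m$ at $z$. Let $f_\nu=p_\nu+\kappa_\nu(t-z)_+^n$. Assume one of the following:*

1. *$N=m$, and either all $\kappa_\nu=0$, or $m<n$ and the $\kappa_\nu$ are bounded;*
2. *$N=m+1$, and either $m<n$, or $m=n$ and $|f_\nu^{(n)}(z+)|$ is bounded away from zero.*

*Then, for each sufficiently small closed interval $U$ centered at $z$ and all large $\nu$, there is a monic polynomial $q_\nu$ of degree $N$, with all its zeros in $U$, such that $|q_\nu|\lesssim|f_\nu|$ on $U$.*

**Proof.** We drop $\nu$. We may assume that $p^{(m)}\ge c>0$ on $U$, and in case (1) also that $f^{(m)}\ge c$ there.

For $\epsilon>0$, choose the monic $q$ of degree $N$ that minimizes $\mu=\max_U|q|/(|f|+\epsilon)$. By the alternation theorem, there are $t_0<\dots<t_N$ in $U$ with

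$$q(t_i)=(-1)^{N-i}\mu(|f(t_i)|+\epsilon).$$

So the zeros of $q$ lie in $U$, and both functions $q/\mu\pm f$ have sign $(-1)^{N-i}$ at $t_i$. It suffices to bound $\mu$ independently of $\nu$ and $\epsilon$, and then let $\epsilon\to0$.

In case (1), the $N$th derivative of $q/\mu-f$ is positive somewhere. Hence $\mu\le N!/c$.

In case (2), put $F=f+q/\mu$. Repeated use of the mean value theorem gives $t<t'$ in $U$ with

$$F^{(m)}(t)<0<F^{(m)}(t').\tag{3.2}$$

Suppose $\mu$ exceeds a suitable constant. Then $G=p^{(m)}+q^{(m)}/\mu$ is at least $c/2$ on $U$ and has bounded derivative. Since $F^{(m)}=G$ to the left of $z$, we may take $t>z$.

If $m<n$ and $U$ is small, then $F^{(m)}(u)(u-z)^{m-n}=G(u)(u-z)^{m-n}+\text{const}$ decreases for $u>z$ in $U$. If $m=n$, then $F^{(n)}$ has the constant sign of $f^{(n)}(z+)$ there. Both statements contradict (3.2). ∎

Choose $t_j\in[j+\frac14,j+\frac34]$ maximizing $|s|$ on that interval, and define the *index*

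$$w_j=S^-(s(t_j),\dots,s^{(n)}(t_j))+S^-(\varphi(t_j),\dots,\varphi^{(n)}(t_j))\in\{0,\dots,2n\}.$$

It is unchanged when $s$ and $h$ are multiplied by positive constants. Fix $L=2n^2$.

**Lemma 3.3.** *There is $\eta=\eta(r)>0$ with the following property. Suppose that $B(t_0)=1$ and $\Lambda\ge\max(1,\sigma_0,\dots,\sigma_L)$. Put*

$$D=\int_0^{L+1}\big(|sh|+h^2+s_-^2\big),\qquad X=\operatorname{meas}\{t\in[t_0,t_L]\mid s(t)\le1\}+\Lambda^{-1/2}.$$

*If $D\le\eta$, then $w_L\le w_0$. If also $D\le\eta X$, then $w_L<w_0$.*

**Proof.** Consider any sequence of triples $(s,h,\Lambda)$ as in the statement, with $D\to0$. It suffices to show that $w_L\le w_0$ along a subsequence, with strict inequality if $D/X\to0$. We suppress the sequence index and pass to subsequences freely.

*Step 1: limits.* Fix a norm on the polynomials of degree at most $n$. By Lemma 2.1, $B\to1$ uniformly on $[0,L+1]$, and

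$$1\lesssim\sigma_j\|Q_t\|\lesssim\sigma_jD^{1/2}\qquad(t\in I_j,\ 0\le j\le L).\tag{3.3}$$

So $\sigma_j\to\infty$. On $I_j$, the polynomials $s/\sigma_j$ converge to a nonzero polynomial, which is nonnegative there because $\int s_-^2\le D$. These limits form a piecewise polynomial $P$. Also $t_0\to a$ and $t_L\to b$, with $P(a),P(b)>0$.

Call the integers and the zeros of $P$ *special points*, and the intervals between them *gaps*. On a compact subinterval of a gap in $I_j$ we have $\int|h|\lesssim D/\sigma_j=o(\|Q_t\|)$. Since $dQ_t/dt=h(t)(\cdot-t)^n/n!$, the polynomials $Q_t/\|Q_t\|$ converge, locally uniformly in $t$, to a nonzero polynomial that depends only on the gap. These limits form a piecewise polynomial $Q$.

Nonzero entries of a limit vector determine the signs of the corresponding entries of its approximants. So eventually

$$w_0\ge v^-(P,a)+v^-(Q,a),\qquad w_L\le v^+(P,b)+v^+(Q,b).\tag{3.4}$$

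*Step 2: the jumps for $P$.* Let $z\in(a,b)$ be special. Let $P_1,P_2$ be the pieces of $P$ to its left and right, with multiplicities $m_1,m_2$ at $z$, and let $m=\min(m_1,m_2)$. Define

$$N(z)=\begin{cases}m+1&\text{if }z\in\mathbf Z\text{ and }\max(m_1,m_2)=n,\\ m&\text{otherwise.}\end{cases}$$

If $z\in\mathbf Z$, then $\alpha P_1-\beta P_2$ is a multiple of $(t-z)^n$, where $(\alpha,\beta)=\lim(\sigma_{z-1},\sigma_z)/\max(\sigma_{z-1},\sigma_z)$. In particular, $m_1<n$ implies $\beta>0$, and $m_2<n$ implies $\alpha>0$. Parts (1) and (2) of Lemma 3.1 now give, for $v=v^\pm$,

$$v(P,z+)-v(P,z-)\le\chi_{\mathbf Z}(z)-N(z).\tag{3.5}$$

Let $\sigma=\min\{\sigma_j\mid z\in I_j\}$. We claim that, on a small interval $U=[z-\rho,z+\rho]\subset(a,b)$ containing no other special point,

$$\sigma|q|\lesssim|s|,\tag{3.6}$$

where the polynomials $q$ are monic of degree $N(z)$ and have real zeros tending to $z$.

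If $z\notin\mathbf Z$, use Lemma 3.2(1). If $z\in\mathbf Z$, a reflection lets us assume that $m_1=m$ and $\sigma\approx\sigma_{z-1}$. Then Lemma 3.2 applies to $s/\sigma_{z-1}$, through (1) when $N(z)=m$ and through (2) otherwise. Any zero of $q$ with a limit other than $z$ can be replaced by $z$, because $|s|\gtrsim\sigma$ on compact subsets of $U\setminus\{z\}$. This proves the claim.

*Step 3: the jumps for $Q$.* Suppose that $N'(z)\le N(z)$, and that there are monic polynomials $\tilde q$ of degree $N'(z)$, with real zeros tending to $z$, such that

$$\sigma\int_U|\tilde qh|\to0.\tag{3.7}$$

By (3.6), the choice $N'(z)=N(z)$ is always possible. We show that

$$v(Q,z+)-v(Q,z-)\le N'(z)-\chi_{\mathbf Z}(z).\tag{3.8}$$

Let $\tau=\max\|Q_{z\pm\rho}\|$, so that $1/\tau\lesssim\sigma$ by (3.3). Let $F_1,F_2$ be the pieces of $Q$ to the left and right of $z$. Then $Q_{z-\rho}/\tau\to\alpha F_1$ and $Q_{z+\rho}/\tau\to\beta F_2$, with new constants $\alpha,\beta\ge0$ that are not both zero. If $N'=n+1$, Lemma 3.1(3) gives (3.8).

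Let $N'\le n$. Take $u=(t-z)^i$ with $N'\le i\le n$, or, when $z\in\mathbf Z$, $u=(t-z)_+^n$. Let $p$ be the Hermite interpolant of $u$ at the zeros of $\tilde q$, with $p=0$ if $N'=0$. Then $p\to0$ and $|u-p|\lesssim|\tilde q|$ on $U$. By Lemma 2.1 and (3.7),

$$\frac1\tau\int_Uuh=\frac{[p,Q_{z+\rho}]-[p,Q_{z-\rho}]}{\tau}+\frac1\tau\int_U(u-p)h\to0.$$

Apply Lemma 2.1 to the left side as well. The powers $(t-z)^i$ show that $\alpha F_1-\beta F_2$ vanishes to order $n+1-N'$ at $z$. The truncated power shows that $\beta F_2(z)=0$ if $z\in\mathbf Z$. So (3.8) again follows from Lemma 3.1(3).

*Step 4: counting.* There are $L$ integers in $(a,b)$. Summing (3.5) and (3.8) over the special points gives

$$L-n\le\sum N'(z)\le\sum N(z)\le L+n.\tag{3.9}$$

Some piece of $P$ on $(a,b)$ has degree $n$. Otherwise all its pieces would be positive multiples of one polynomial, and $\sum N(z)<n$, contrary to (3.9).

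Some piece of $Q$ on $(a,b)$ also has degree $n$. Otherwise Step 3 would allow us to apply Lemma 3.1(3) with $n-1$ in place of $n$ and $(N'-1)_+$ in place of $N$. Since $N'\le n+1$, this would give

$$L-n+1\le\sum(N'(z)-1)_+\le\frac{n}{n+1}(L+n),$$

that is, $L\le2n^2-1$.

Consequently, each of $P$ and $Q$ has a point in a gap at which none of its derivatives of order at most $n$ vanishes. There $v^+=v^-$. Sum the jump inequalities for $v^-$ to the left of this point and for $v^+$ to its right. With (3.4), we obtain

$$w_L\le w_0-\sum\big(N(z)-N'(z)\big).\tag{3.10}$$

Taking $N'=N$ proves the first assertion.

*Step 5: a strict decrease.* Assume that $D/X\to0$. We first find a special point $z$ with $N(z)\ge1$, and intervals $J\subset U$, such that

$$|J|\gtrsim X,\qquad\max_J|s|\lesssim1+\min_U|s|.\tag{3.11}$$

Suppose the measure in the definition of $X$ is $\gtrsim X$. The part of $[t_0,t_L]$ where $s<-1$ has measure at most $D=o(X)$. The part where $|s|\le1$ has a bounded number of components, so one of them, $J$, has length $\gtrsim X$. Since all $\sigma_j\to\infty$, the intervals $J$ shrink to a point $z$ at which an adjacent piece of $P$ vanishes. Then $z\in(a,b)$, $N(z)\ge1$, and (3.11) holds.

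Otherwise that measure is $o(X)$, and $X\approx\Lambda^{-1/2}$. By (3.9), some $z$ has $N(z)\ge1$. If $\min_Us\gtrsim\sigma$, take for $J$ a half of $U$ on which $|s|\le\sigma$. If not, the minimum is attained at an interior point $t'$ of $U$, since $s\gtrsim\sigma$ at its endpoints. Now $s\in C^1$, $s'(t')=0$, and $|s''|\lesssim\Lambda$. Thus $s\le s(t')+1$ on an interval $J\subset U$ with $|J|\approx X$. Eventually $s(t')\ge0$, for otherwise $J\subset\{s\le1\}$. So (3.11) holds in this case too.

Choose $t^*\in J$ at distance $\gtrsim X$ from all zeros of the polynomial $q$ in (3.6). Let $\xi$ be the zero nearest to $t^*$, and put $\delta=|t^*-\xi|$ and $\tilde q=q/(t-\xi)$.

If $|t-\xi|\ge\delta$, then $\delta|\tilde q(t)|\le|q(t)|$. If $|t-\xi|<\delta$, then $|t-\xi'|\le3|t^*-\xi'|$ for every zero $\xi'$ of $q$, so that $\delta|\tilde q(t)|\le3^n|q(t^*)|$. By (3.6) and (3.11),

$$X\sigma|\tilde q|\lesssim|s|+1\qquad\text{on }U.$$

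Splitting $U$ according to whether $s>1$ gives $\int_U|h|\le D+(XD)^{1/2}$. Hence

$$\sigma\int_U|\tilde qh|\lesssim D/X+(D/X)^{1/2}\to0.$$

We may therefore take $N'(z)=N(z)-1$ at this point, and (3.10) gives $w_L<w_0$. ∎

We can now show that a positive flux at infinity forces both fast growth and a small sublevel set.

**Theorem 3.1.** *Let $s$ be a spline and $h\in\mathcal N(A)$, with $s_-\in L_2$ and $(sh)_-\in L_1$. Suppose that the limit $B(+\infty)\in(-\infty,\infty]$ is positive. Then:*

1. *the set $\{t>0\mid|s(t)|\le1\}$ has finite measure;*
2. *$\sum\Lambda_j^{-1/2}<\infty$ for every positive nondecreasing sequence with $\sigma_j\le\Lambda_j$ for all large $j$.*

**Proof.** After scaling $h$, we have $B(t)\ge1$ for large $t$. Put

$$G(t)=1+\int_0^t\big(|sh|+h^2+s_-^2\big).$$

Then $G-B$ is bounded for $t>0$, so $G\approx B$ for large $t$. Let $G_i=G(iL)$ and $B_i=B(t_{iL})\gtrsim G_i$. We consider only large $i$.

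The local norms of $h$ tend to zero. By (2.2), therefore, $\sigma_j/\sqrt{B_i}\to\infty$ for $iL\le j\le(i+1)L$. Apply Lemma 3.3, translated by $iL$, to $s/\sqrt{B_i}$ and $h/\sqrt{B_i}$. With $W_i=[t_{iL},t_{(i+1)L}]$ and $\sigma_i^*=\max_{iL\le j\le(i+1)L}\sigma_j$, the quantities in that lemma are

$$D_i\lesssim\frac{G_{i+2}-G_i}{G_i},\qquad X_i=\operatorname{meas}\{t\in W_i\mid s\le\sqrt{B_i}\}+B_i^{1/4}(\sigma_i^*)^{-1/2}\lesssim1.$$

We use the Remez inequality: a polynomial of degree at most $n$ that is bounded by 1 on a subset of measure $\mu$ of an interval $J$ is bounded by $(4|J|/\mu)^n$ on $J$. Since $|s(t_j)|\approx\sigma_j$, the function $|s|$ attains the value $\sqrt{B_i}$ on each component of $\{|s|\le\sqrt{B_i}\}\cap I_j\cap W_i$. With $\gamma=1/(2n)\le1/4$, it follows that

$$\operatorname{meas}\{t\in W_i\mid|s|\le1\}+(\sigma_i^*)^{-1/2}\lesssim G_i^{-\gamma}X_i.$$

Both conclusions will follow if $\sum G_i^{-\gamma}X_i<\infty$. Choose $c>0$ so that $G_{i+2}\le(1+c)G_i$ implies $D_i\le\eta$. Divide the indices into three classes.

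(a) Those with $G_{i+2}>(1+c)G_i$. Along the even ones, and along the odd ones, $G_i$ grows geometrically. So $\sum G_i^{-\gamma}$ converges over this class.

(b) Those not in (a) with $w_{(i+1)L}<w_{iL}$. Outside (a) the index cannot increase. Each run of consecutive integers outside (a) thus contains at most $2n$ members of (b). Since $G_i$ is nondecreasing, $\sum G_i^{-\gamma}$ converges over (b) as well.

(c) The remaining ones. For these, Lemma 3.3 gives $X_i\le D_i/\eta$. Therefore

$$G_i^{-\gamma}X_i\lesssim\int_{G_i}^{G_{i+2}}u^{-1-\gamma}\,du,$$

which is summable. ∎

## 4. Best Positive Interpolation

We return to the centered B-splines.

**Theorem 4.1.** *Let $r\ge3$, $x\in L_2$, and $s=\sum\lambda_jM_j$. Suppose that $k=(x+s)_+$ belongs to $K$. Assume that, for each of the two choices of sign, at least one of the following holds:*

1. *$\sum_{j>0}d_{\pm j}=\infty$;*
2. *$|\lambda_{\pm j}|\le\Lambda_j$ for $j\ge0$, where $\Lambda_j>0$ is nondecreasing and $\sum\Lambda_j^{-1/2}=\infty$.*

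*Then $\langle x-k,h\rangle\le0$ for every $h\in\mathcal T_k$. In particular, $k=P_K(x)$.*

**Proof.** Put $g=x-k$. Then $-s\ge g$, with equality on $\{k>0\}$. Hence $(-s)_-\in L_2$, and $-sh\ge gh$ for $h\in\mathcal T_k$. If $B$ is the flux of $-s$ and $h$, Lemma 2.1 gives

$$\langle g,h\rangle\le B(+\infty)-B(-\infty).$$

Suppose that $B(+\infty)>0$. By Theorem 3.1(2), condition (2) fails at $+\infty$. Moreover,

$$\{k>0\}\subset\{|s|\le1\}\cup\{|g|>1\},$$

so Theorem 3.1(1) shows that $\{t>0\mid k(t)>0\}$ has finite measure. Then $k\in L_1(0,\infty)$, and condition (1) fails at $+\infty$ too.

Thus $B(+\infty)\le0$. By reflection, $B(-\infty)\ge0$. ∎

**Theorem 4.2.** *Let $r\ge3$, and let $d$ be admissible, with all $d_j>0$ and*

$$\sum_{j>0}d_j=\sum_{j<0}d_j=\infty.$$

*Then $\{C,V\}$ has CHIP. Moreover, for $x\in L_2$ and $k\in K$, the following statements are equivalent:*

1. *$k=P_K(x)$;*
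2. *$k=(x+s)_+$ for some spline $s$.*

**Proof.** The equivalence follows from Proposition 2.1 and Theorem 4.1. If $k\in K$ and $g\in(K-k)^0$, then $k=P_K(k+g)$. The same two results, with $x=k+g$, give (2.1). ∎

## 5. Sharpness

Define the Euler spline $E$ and the associated numbers by

$$E(t)=\sum(-1)^jM(t-j),\qquad e=E(0),\qquad e_j=e-(-1)^j.$$

The function $E$ is even, satisfies $E(t+1)=-E(t)$, decreases strictly on $[0,1]$, and has $E''(0)<0$; see [7]. Thus $e>0$, and $\sum e_jM_j=e-E$ is nonnegative, with double zeros at the even integers and no other zeros. Our examples modulate this spline slowly. Put $\kappa=re/E''(0)$. Note that $M''$ is Lipschitz near each integer, also when $r=3$.

**Lemma 5.1.**

1. *$\sum_jje_jM'(-j)=re$. The sum of $\kappa M''(l)-lM'(l)-M(l)$ over the even integers $l$ is zero, as is the sum over the odd integers.*
2. *There is a compactly supported spline $H$ with $H(2i)=\delta_{i0}$.*
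3. *There are bounded numbers $\gamma_{jip}$, vanishing when $|j-2i|$ exceeds a constant, such that every spline $f=\sum\lambda_jM_j$ satisfies*
$$\lambda_j=\sum_i\sum_{p=0}^2\gamma_{jip}f^{(p)}(2i).$$

**Proof.** (1) Let $\tilde M$ be the centered B-spline of order $r-1$. Taking Fourier transforms verifies that

$$(tM)'=rM-\frac r2\big(\tilde M(t+\tfrac12)+\tilde M(t-\tfrac12)\big).$$

So the plain and alternating sums of $(tM)'$ over the integers are $0$ and $re$. Those of $M''$ are $0$ and $E''(0)$, and those of $M$ are $1$ and $e$. All the assertions follow.

(2) The Euler–Frobenius Laurent polynomial $\Pi(\zeta)=\sum M(j)\zeta^j$ has only negative zeros [7]. Hence $\Pi(\zeta)$ and $\Pi(-\zeta)$ are coprime. By Bézout's identity and symmetrization, some real Laurent polynomial $u$ satisfies $u(\zeta)\Pi(\zeta)+u(-\zeta)\Pi(-\zeta)=2$. Use its coefficients as those of $H$.

(3) The map from $(\lambda_{2i},\lambda_{2i+1})_i$ to $(f(2i),f'(2i),f''(2i))_i$ is a convolution. Its symbol is a $3\times2$ matrix of real Laurent polynomials. If the symbol has rank 2 at every nonzero complex number, then Bézout's identity for its minors and Cramer's rule give a Laurent polynomial left inverse, as required.

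A drop in rank would give a nonzero complex spline $f$ with $f(t+2)=\zeta f(t)$, $\zeta\ne0$, and with a zero of order at least 3 at every even integer. This $f$ vanishes identically on no knot interval. Otherwise it would vanish on every second one, and all its coefficients would be zero. For a suitable complex $c$, the real spline $\operatorname{Re}(cf)$ also vanishes identically on no knot interval. Each period contains two knots and a triple zero. By Lemma 3.1(1), $v^-$ would decrease over every period, which is impossible. ∎

**Lemma 5.2.** *Let $a_l>0$ and $\sum_{l\ge0}2^la_l<\infty$. Then there are an even function $\omega$, a spline $s=\sum\lambda_jM_j$, points $z_i$, intervals $S_i\subset[2i-\frac14,2i+\frac14]$, and a function $h$ with the following properties. Here $\omega_i=\omega(2i)$ and $S=\bigcup S_i$.*

1. *$\sum\omega(j)<\infty$ and $(1+|t|)^{-5/4}\lesssim\omega(t)\le1$. Also $\omega(t)\gtrsim a_l$ for $|t|\le2^{l+1}$, and $\omega(t)\approx\omega(t')$ for $|t-t'|\le1$.*
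2. *$|\lambda_j|\lesssim\omega(j)^{-2}$ and $|z_i-2i|\lesssim1/(1+|i|)$. For some $c,c'>0$,*
$$c\,\omega_i^{-2}(t-z_i)^2-\tfrac14\le s(t)\le c'\omega_i^{-2}(t-z_i)^2+\tfrac14\qquad(|t-2i|\le1).\tag{5.1}$$
3. *$z_i\in S_i$, $|S_i|\approx\omega_i$, and $s\le\frac12$ on $S$.*
4. *$h$ is bounded, vanishes off $S$, and satisfies $Ah=0$ and $\int sh=re/2$.*

**Proof.** Let $T$ be large. The constants that determine its size will depend only on $r$. Put $\tau(t)=(T^2+t^2)^{1/2}$ and

$$\omega(t)=\Big(\sum a_l\Big)^{-1}\sum_la_l\Big(1+\frac{t^2}{4^lT^2}\Big)^{-5/8}.$$

Termwise estimates give (1), together with $\omega\ge\tau^{-5/4}$ and $|\omega^{(p)}|\lesssim\omega\tau^{-p}$ for $p=1,2$. Set $b=\omega^{-2}$ and $\theta=b'/b$. Then

$$1\le b\le\tau^{5/2},\qquad\theta=O(\tau^{-1}),\qquad\theta'=O(\tau^{-2}).$$

A subscript $i$ on these functions denotes the value at $2i$.

*The spline.* Let $s^0=\sum b(j)e_jM_j$ and $F=\sum je_jM_j$. Then $F(0)=0$ and $F'(0)=re$. For $|t|\le1$,

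$$s^0(2i+t)/b_i=e-E(t)+\theta_iF(t)+O(\tau_i^{-2}),$$

and this expansion may be differentiated twice. For large $T$, therefore, $s^0$ has a unique minimum $\mu_i=s^0(z_i)$ on $[2i-1,2i+1]$. On that interval,

$$z_i-2i=\kappa\theta_i+O(\tau_i^{-2}),\qquad\mu_i=O(b_i\tau_i^{-2}),\qquad s^0(t)-\mu_i\approx b_i(t-z_i)^2.\tag{5.2}$$

Put $s=s^0-\sum\mu_iH(\cdot-2i)$. For $|t-2i|\le1$, the subtracted sum differs from $\mu_i$ by

$$O(b_i\tau_i^{-2}|t-2i|)=O\big(b_i\tau_i^{-1}(t-z_i)^2+b_i\tau_i^{-3}\big).$$

Since $b_i\tau_i^{-3}\le T^{-1/2}$, (5.1) holds for large $T$. Moreover,

$$\lambda_j=b(j)\big(e_j+O(\tau(j)^{-2})\big).\tag{5.3}$$

This proves (2). Let $S_i$ be a closed interval with endpoint $z_i$, no interior knot, and length a small fixed multiple of $\omega_i$. Then (3) holds.

*The function $h$.* For $p=0,1,2$, choose $u_{ip}$ supported on $S_i$ so that $\int u_{ip}f=f^{(p)}(z_i)$ for every polynomial $f$ of degree at most $n$. The same identity then holds for every spline. By scaling, we can arrange that $|u_{ip}|\lesssim\omega_i^{-p-1}$. Put

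$$h^0=\sum_{i\ge0}b_i^{-1}(u_{i1}-\theta_iu_{i0}).$$

For large positive $j$, write $l=2i-j$. Then $b(j)/b_i=1-\theta(j)l+O(\tau(j)^{-2})$, and (5.2) gives

$$b(j)\langle h^0,M_j\rangle=\sum_lM'(l)+\theta(j)\sum_l\big(\kappa M''(l)-lM'(l)-M(l)\big)+O(\tau(j)^{-2}),$$

where $l\equiv j\pmod2$. The first sum vanishes because $M'$ is odd, and the second by Lemma 5.1(1). For large negative $j$, $\langle h^0,M_j\rangle=0$. So $Ah^0$ lies in the Banach space of sequences with norm $\sup_jb(j)\tau(j)^2|\alpha_j|$.

Let $\psi_j=\sum_{i,p}\gamma_{jip}u_{ip}$. By Lemma 5.1(3), the matrix $(\langle\psi_j,M_l\rangle)$ differs from the identity by a matrix of fixed bandwidth with entries $O(1/T)$. For large $T$ it is invertible on the space just described. Fix such a $T$. There are then $\alpha_j=O(b(j)^{-1}\tau(j)^{-2})$ for which

$$h=h^0-\sum\alpha_j\psi_j$$

satisfies $Ah=0$. On $S_i$ we have $|h|\lesssim1+\omega_i^{-1}\tau_i^{-2}\lesssim1$. Since $S$ has finite measure, $h\in L_1\cap L_2$ and $sh\in L_1$.

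*The integral.* By construction, every spline $f$ satisfies

$$b_i\int_{S_i}fh=\chi_{\{i\ge0\}}f'(z_i)+O(\tau_i^{-1})\max_{p\le2}|f^{(p)}(z_i)|.\tag{5.4}$$

Since $Ah=0$, we have $\int sh=\int h\sum_{|j|>J}\lambda_jM_j$ for every positive integer $J$. Let $J\to\infty$.

The intervals $S_i$ with $|2i|>J+r$ contribute a tail of $\int sh$, which tends to zero. Those with $|2i|<J-r$ contribute nothing. For the boundedly many others, use (5.3) and (5.4). Since $\sum_je_jM'(2i-j)=-E'(2i)=0$, the result is

$$\int sh=\sum_i\beta(J-2i)+o(1),\qquad\text{where }\beta(l)=\sum_{j>l}e_jM'(-j).$$

The sequence $\beta$ has finite support. Adding the limits along even and odd $J$, and summing by parts, gives

$$2\int sh=\sum_l\beta(l)=\sum_jje_jM'(-j)=re.\qquad∎$$

In the next two theorems, $(\varepsilon_j)_{j\ge0}$ is any positive nonincreasing sequence with $\sum\varepsilon_j<\infty$. We put $\varepsilon_j=\varepsilon_0$ for $j<0$.

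**Theorem 5.1.** *For every $r\ge3$ there is a spline $\tilde s=\sum\tilde\lambda_jM_j$ such that $\tilde\lambda_j=O(\varepsilon_{|j|}^{-2})$, $\tilde s_+\in L_2$, the data $d=A\tilde s_+$ satisfy $d_j\gtrsim\varepsilon_{|j|}$, and*

$$\tilde s_+\ne P_K(0).$$

**Proof.** Apply Lemma 5.2 with $a_l=\varepsilon_{2^l}$, so that $\omega(j)\gtrsim\varepsilon_{|j|}$. Put $\tilde s=1-s$ and $k=\tilde s_+$. By (5.1), $k$ is bounded and its support has finite measure. Also $k\ge\frac12$ on $S$. Since $M$ is positive on $[-\frac54,\frac54]$, we get $d_j\gtrsim\omega(j)$.

For small $\delta>0$, the function $k+\delta h$ lies in $K$. From $Ah=0$ and $h\in L_1$ we have $\int h=0$. Therefore

$$\langle k,h\rangle=\int(1-s)h=-re/2<0,$$

and $\|k+\delta h\|<\|k\|$ for small $\delta$. ∎

By Proposition 2.1, $P_K(0)$ is also the positive part of a spline. So for these data two different functions solve (1.1). Taking $\varepsilon_j=\Lambda_j^{-1/2}$, scaling, and using Theorem 4.1, we obtain the exact growth condition.

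**Corollary 5.1.** *Let $r\ge3$, and let $\Lambda_j>0$ be nondecreasing. The following statements are equivalent:*

1. *for all $x\in L_2$ and all admissible $d$, every solution of (1.1) with $|\lambda_j|\le\Lambda_{|j|}$ gives $P_K(x)$;*
2. *the same holds for $x=0$ and all positive admissible $d$;*
3. *$\sum\Lambda_j^{-1/2}=\infty$.*

To defeat CHIP we keep the tangent direction $h$, but put so little mass on $S$ that feasible directions cannot approximate it.

**Theorem 5.2.** *For every $r\ge3$ there are admissible data with $\varepsilon_{|j|}\lesssim d_j\lesssim\varepsilon_{|j|-r}$ for which $\{C,V\}$ does not have CHIP.*

**Proof.** Let $\rho_l=\sum_{m\ge l}2^m\varepsilon_{2^m}$ and $a_l=\varepsilon_{2^l}\rho_l^{-1/2}$. By Dini's theorem on the tails of a convergent series,

$$\sum2^la_l<\infty,\qquad\sum2^la_l^2/\varepsilon_{2^l}=\infty.\tag{5.5}$$

Apply Lemma 5.2, and put

$$k=\sum_i\varepsilon_{|2i|-1}\frac{\chi_{S_i}}{|S_i|},\qquad d=Ak,\qquad g=s\chi_S-s_-\chi_{\mathbf R\setminus S}.$$

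Both $k$ and $g$ are bounded, with supports of finite measure, and $d$ has the stated size. We have $h\in\mathcal T_k$ and $\langle g,h\rangle=re/2>0$. By (2.1), it remains to prove that $g\in(K-k)^0$.

*A cutoff.* We claim that there is an integer $R$ with the following property. For each large integer $J$, some spline $f_J$ equals $s$ on $[-J,J]$, vanishes for $|t|\ge J+R$, and satisfies

$$|f_J|\lesssim\omega(J)^{-2},\qquad|f_J|\lesssim\omega(J)^{-1}(s+1)^{1/2}\qquad\text{on }Z_J=\{J<|t|\le J+R\}.\tag{5.6}$$

Start with $\sum_{|j|\le J+R/2}\lambda_jM_j$. Its value at $z_i$ is $s(z_i)$ or $0$, and hence bounded, except for boundedly many $i$ with $|2i|$ near $J+R/2$. The exceptional values $y_i$ are $O(\omega(J)^{-2})=O(J^{5/2})$.

Subtract $\sum y_iH(\cdot-2i)$. Here $H(z_l-2i)=\delta_{il}+O(1/J)$. So the exceptional part of the sequence of values shrinks by a factor $O(1/J)$, while its support widens by a bounded amount. After three such corrections all values at the $z_i$ are bounded. If $R$ is a large enough constant, the corrections are supported in $Z_J$.

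The resulting spline $f_J$ and its derivative are $O(\omega(J)^{-2})$ near $Z_J$. Thus $|f_J(t)|\lesssim1+\omega(J)^{-2}|t-z_i|$ for $t\in Z_J$ with $|t-2i|\le1$. Now (5.6) follows from (5.1).

*The inequality.* Let $y\in K$. Then $\int y=\sum d_j<\infty$. Put

$$F(J)=\int_{-J}^Js(y-k),\qquad G(J)=\int_{-J}^J(s+1)(y+k).$$

The function $G$ is nondecreasing, and $G-F$ has a finite limit. Also $g(y-k)\le s(y-k)$ pointwise.

Suppose that $\langle g,y-k\rangle>0$. Then $G(J)\lesssim F(J)$ for large $J$. Since $\int f_J(y-k)=0$,

$$G(J)\lesssim\int_{Z_J}|f_J|(y+k).$$

The first bound in (5.6) gives $G(J)\lesssim J^{5/2}$. The interpolation conditions give $\int_{Z_J}(y+k)\lesssim\varepsilon_{J-2r}$. The second bound in (5.6) and the Cauchy–Schwarz inequality then give

$$G(J+R)-G(J)\gtrsim\frac{\omega(J)^2}{\varepsilon_{J-2r}}\,G(J)^2.$$

Consider the multiples $J$ of $R$ in $[2^l+2r,2^{l+1})$. Because $G$ grows polynomially, all but $O(l)$ of them satisfy $G(J+R)\le2G(J)$. For these,

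$$\frac1{G(J)}-\frac1{G(J+R)}\gtrsim\frac{a_l^2}{\varepsilon_{2^l}}.$$

Summing over $J$ and $l$ gives $\sum2^la_l^2/\varepsilon_{2^l}<\infty$, contrary to (5.5). ∎

Theorems 4.2 and 5.2 together give the exact decay condition.

**Corollary 5.2.** *Let $r\ge3$. Let $(\varepsilon_j)\in l_2$ be positive and nonincreasing, with $\inf\varepsilon_{j+1}/\varepsilon_j>0$. Then $\{C,V\}$ has CHIP for all admissible data with $d_j\approx\varepsilon_{|j|}$ if and only if $\sum\varepsilon_j=\infty$.*

## 6. Final Remarks

If $y=f^{(r)}$, the numbers $d_j$ are the $r$th differences of $f$ at the knots. Thus $P_K(0)$ is the $r$th derivative of the smoothest $r$-convex interpolant of a bi-infinite sequence. The divergence hypothesis of Theorem 4.2 says that the $(r-1)$st differences of this sequence are unbounded in both directions.

Corollary 5.2 classifies rates of decay. It does not decide CHIP for each individual summable data vector. Both the estimates and the examples use equally spaced knots and the continuity of $s'$, and we make no claim for other knot sequences or for $r\le2$.
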